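# Independent Erasures Can Prevent Reweighted Min-Sum from Converging on a Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask whether random message loss can destabilize the reweighted min-sum algorithm on a network without cycles. For every uniform edge weight $c\in(0,1)$ and every erasure probability $p\in(0,1)$, we construct a model on which the algorithm almost surely fails to converge. Its graph is a tree of maximum degree three, its variables have at most three states, and its potentials are real-valued. For $c\le 1/3$, the algorithm converges on this model without erasures, while with erasures even its lower bound has no limit. If the penalties are replaced by hard constraints, that bound tends to $-\infty$ exponentially fast. For these weights, three states are necessary for a real-valued example.

## I. INTRODUCTION

On a tree, the min-sum algorithm is insensitive to lost messages: it terminates with the exact min-marginals as long as no edge is silent forever. On graphs with cycles it may oscillate, and this has led to reweighted variants [2], [3], [4] that, under suitable schedules, ascend a concave lower bound.

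Ruozzi [1] studied these variants on networks that erase messages and proposed a scheme that splits each node into several copies. In the experiments of [1], on vertex cover, the unmodified algorithm also appeared to converge, and whether it always does was left open.

Results for related algorithms point to a positive answer when the erasures are random. A carefully chosen asynchronous schedule can destabilize even a linear iteration [5], and the usual condition for convergence under all schedules is a max-norm contraction [6]. Random schedules require much less [7], and both ADMM and PDMM converge under random packet loss [8], [9]. For MAP estimation, Voráček and Werner [10] proved that the iterates of max-sum diffusion and max-marginal averaging converge. Their argument needs every update to be a coordinate ascent step, so it does not cover erasures.

In this work, we ask whether independent erasures can do harm in the setting that looks safest: a tree of bounded degree, with arbitrarily small weights and arbitrarily rare losses. We show that they can (Theorem III.1). In particular, the question from [1] has a negative answer for the weights $1/\max_i|\partial i|$ and the random erasure model used there. Among uniform weights in $(0,1]$, only that of ordinary min-sum tolerates random erasures on all trees.

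The construction attaches many copies of a small linear system to a large tree. Each copy can amplify a disturbance, but only under a rare pattern of erasures. The minimization in the message update passes on the largest of their outputs, so that with enough copies the rare pattern determines the typical behavior. This requires a third state, and we close by showing that binary models with real-valued potentials do converge for the weights of [1]. Our trees depend on $c$ and $p$ and are very large. We make no claim about instances of practical size, or about the node-splitting scheme.

## II. PRELIMINARIES

Let $f(x)=\sum_i\phi_i(x_i)+\sum_{ij}\psi_{ij}(x_i,x_j)$, where each variable has finitely many states. Fix weights $c_{ij}=c_{ji}>0$ and put $s_i=\sum_{k\in\partial i}c_{ki}$. A vector of messages $m$ determines

$$b_i=\phi_i+\sum_{k\in\partial i}c_{ki}m_{ki},\qquad h_{ij}=b_i-m_{ji},\qquad b_{ij}=\frac{\psi_{ij}}{c_{ij}}+h_{ij}+h_{ji}.$$

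The reweighted min-sum update is

$$T(m)_{ij}(x_j)=\min_{x_i}\Big[\frac{\psi_{ij}(x_i,x_j)}{c_{ij}}+h_{ij}(x_i)\Big].$$

We use the erasure model of [1]. In each round, each directed edge is *erased* with probability $p$, independently of everything else, and is otherwise *delivered*. Then $m^{t+1}_{ij}=T(m^t)_{ij}$ on delivered edges and $m^{t+1}_{ij}=m^t_{ij}$ on erased edges. A *schedule* specifies the delivered edges for finitely many rounds. Convergence and fixed points of messages and beliefs are understood modulo additive constants.

For all messages,

$$f=\sum_i(1-s_i)b_i+\sum_{ij}c_{ij}b_{ij}.\tag{1}$$

Hence, if $s_i\le1$ for all $i$,

$$LB(m)=\sum_i(1-s_i)\min b_i+\sum_{ij}c_{ij}\min b_{ij}\le\min f.$$

Adding constants to messages does not change $LB$. We will use two known facts.

**Lemma II.1.** *(a) If $s_i\le 1$ for all $i$, then delivering exactly the messages into one node cannot decrease $LB$.*

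*(b) At a fixed point on a tree, the beliefs $b_i$ and $b_{ij}$ are, up to constants, the min-marginals of $F=\sum_ib_i+\sum_{ij}(b_{ij}-b_i-b_j)$.*

*Proof:* Part (a) is Theorem III.2 of [1]. For (b), fixed points have min-consistent beliefs [4], and on a tree such beliefs are the min-marginals of $F$ [11]. ∎

A run started from $m^0$ can always be converted into a run started from zero. Replace $\phi_i$ by $\phi_i+\sum_kc_{ki}m^0_{ki}$ and $\psi_{ij}$ by $\psi_{ij}-c_{ij}(m^0_{ij}+m^0_{ji})$. This preserves $f$ and the entire sequence of beliefs. Our use of nonzero initial messages is therefore only a convenience.

## III. THE CONSTRUCTION

Fix $c,p\in(0,1)$ and give every edge the weight $c$. The model has integer parameters $n,D\ge2$ and a penalty $L\in\{1,\infty\}$.

A *spider* consists of three disjoint paths of $n$ nodes each, starting at nodes $o,o',o''$, together with the edges $e=oo'$ and $e'=oo''$. The last node of the first path is its *terminal*.

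The *core* is a rooted tree with nodes at depths $0,\dots,D-1$. The root has three children and every other core node has two. The children of the deepest core nodes are the terminals of distinct spiders. The edges to these terminals are called *ports*, and there are $N=3\cdot2^{D-1}$ of them. We identify a port with its terminal. A *core edge* joins two core nodes. A *cell* consists of the three edges at a deepest core node and the edges of its two spiders. Distinct cells share no edges.

A core node selects a neighbor: $x_i\in\partial i$, and we put $a_{ij}(x_i)=\mathbf 1[x_i=j]$. A spider node has $x_i\in\{0,1\}$, and we put $a_{ij}(x_i)=x_i$. The self-potentials vanish, and so do the edge potentials except in two cases:

- On a core edge or port, $\psi_{ij}=L$ if $a_{ij}=a_{ji}=0$.
- On a spider edge, $\psi_{ij}=L$ if $x_i\ne x_j$.

### A. Scalar Messages

Up to a constant, every computed message has the form $m_{ij}=-\mu_{ij}a_{ji}(x_j)$. A *state* of the algorithm is a vector $\mu$ that is nonnegative on core edges and ports. We write $\|\cdot\|$ for the max-norm. For a spider node, let $\beta_i=c\sum_{k\in\partial i}\mu_{ki}$. At a port $q$, let $y_q$ be the message into the spider and $u_q$ the message out of it.

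Let $\delta_{ij}=\min_{a_{ij}=1}h_{ij}-\min_{a_{ij}=0}h_{ij}$. On a core edge or port, $T(\mu)_{ij}$ is $\delta_{ij}$ clipped to $[0,L/c]$. On a spider edge, it is $-\delta_{ij}$ clipped to $[-L/c,L/c]$. For $L=\infty$ this gives

$$\mu_{ij}\leftarrow(1-c)\mu_{ji}+c\max_{k\in\partial i\setminus j}\mu_{ki}\qquad\text{if $i$ is a core node},\tag{2}$$

$$\mu_{ij}\leftarrow\beta_i-\mu_{ji}\qquad\text{on a spider edge},\tag{3}$$

$$u_q\leftarrow\max(y_q-\beta_q,0)\qquad\text{at a port}.\tag{4}$$

For $L=1$, these values are clipped to $[-1/c,1/c]$. In both cases $T$ maps states to states.

We will track

$$Z=\max_{\text{core edges }ij}\min(\mu_{ij},\mu_{ji}).$$

By (2), when $L=\infty$, every schedule satisfies

$$Z_{t+1}\ge(1-c)Z_t.\tag{5}$$

The same bound holds for $\min(\mu_{ij},\mu_{ji})$ on each core edge. When $L=1$, a positive $Z$ remains positive.

### B. Main Result

**Theorem III.1.** *For all $c,p\in(0,1)$ there are $n$ and $D$ such that the following hold from every initial state with $Z_0>0$.*

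*(a) Let $L=1$. Then $\mu=0$ is the only fixed point, but almost surely neither the messages nor the node beliefs converge.*

*(b) Let $L=1$ and $c\le1/3$. Without erasures, the messages converge and $LB\to\min f$. With erasures, almost surely*
$$\liminf_t LB(m^t)<\limsup_t LB(m^t)=\min f.$$

*(c) Let $L=\infty$. Almost surely $\liminf_t t^{-1}\log Z_t>0$, and if $c\le1/3$ then $LB\to-\infty$ exponentially fast. If any fixed real self-potentials are added, these conclusions hold with a probability that tends to one as $Z_0\to\infty$.*

Until Section VII we take $L=\infty$, so the dynamics are positively homogeneous. The symbols $C$ and $\kappa$ denote positive constants that depend only on $c$ and $p$ and may change between occurrences. Asymptotic notation refers to $D\to\infty$ and is uniform over states.

## IV. AMPLIFICATION IN A SPIDER

Consider one spider whose input $y$ is held fixed, and put $\sigma_{ij}=\mu_{ij}+\mu_{ji}$ on its edges. By (3), delivering $i\to j$ adds $\beta_i-\sigma_{ij}$ to $\sigma_{ij}$ and adds $c(\beta_i-\sigma_{ij})$ to $\beta_j$. The increments of simultaneous deliveries add. Moreover,

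$$\sum_i\beta_i-c\sum_{ij}\sigma_{ij}=cy.\tag{6}$$

For $y=0$, the map $\mu\mapsto(\beta,\sigma)$ is injective, because an element of its kernel is a circulation on a tree. By counting dimensions, its image is the hyperplane (6). The constant vectors form a complement of this hyperplane and are fixed by every delivery.

At an equilibrium, all $\beta_i$ and $\sigma_{ij}$ are equal. By (6), their common value is $(1-\rho)y$, where

$$\rho=1-\frac{c}{3n(1-c)+c}\in(0,1).$$

Thus zero is the only equilibrium for $y=0$. By linearity, every input $y$ has a unique equilibrium $y\eta$, and $\eta\ne0$ by (3).

Let $\xi_q$ be the vector of messages on the edges of spider $q$, minus $y_q\eta$. While $y_q$ is fixed, $\xi_q$ evolves like the messages of a spider with zero input. The update (4) becomes

$$u_q\leftarrow\max(\rho y_q+\omega(\xi_q),0),\tag{7}$$

where $\omega(\xi)$ is $-c$ times the entry of $\xi$ directed into the terminal. In a general round, $\xi_q^{t+1}=W\xi_q^t-(y_q^{t+1}-y_q^t)\eta$ with $\|W\|\le2$. Consequently,

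$$|y_q^{t+1}-y_q^t|\le C(\|\xi_q^t\|+\|\xi_q^{t+1}\|).\tag{8}$$

**Lemma IV.1.** *There is an $n=n(c)$ such that, for every $\xi$ and $K\ge2$, some schedule of at most $C\log K$ rounds on the spider takes $\xi$ to a vector $\xi'$ with $\omega(\xi')\ge K\|\xi\|$.*

*Proof:* We first find one unstable schedule. Let $\Phi$ be the linear map obtained as follows.

1. Deliver $o''\to o$.
2. Deliver both directions of $e$ simultaneously.
3. Deliver $o\to o''$.
4. For $r$ rounds, deliver all edges of the three paths.

On an isolated path, the update is $\mu_{ij}\leftarrow c\mu_{ki}-(1-c)\mu_{ji}$, with the first term absent at the ends. The matrix of absolute values is irreducible and substochastic, and has a deficient row, so its powers tend to zero. Decompose the $(\beta,\sigma)$ coordinates of each path into a constant vector and a vector of messages, as above. As $r\to\infty$, step 4 replaces these coordinates by the common level

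$$\frac{\sum\beta_i-c\sum\sigma_{ij}}{n(1-c)+c},$$

where the sums run over that path.

The limiting map therefore takes values in the five-dimensional space described by the three levels, $\sigma_e$ and $\sigma_{e'}$. On this space, the levels change by $O(1/n)$ times the norm of the vector. Suppose the levels start at zero. Step 1 gives $\beta_o=-c\sigma_{e'}$. Step 2 replaces $\sigma_e$ by $-\sigma_e-c\sigma_{e'}$ and gives $\beta_o=-c\sigma_e-c\sigma_{e'}$, in terms of the starting values. Step 3 copies $\beta_o$ to $\sigma_{e'}$.

As $n\to\infty$, the $5\times5$ matrix thus tends to a block triangular matrix with diagonal blocks

$$I_3\qquad\text{and}\qquad-\begin{pmatrix}1&c\\c&c\end{pmatrix}.$$

The characteristic polynomial of the second block equals $c-c^2>0$ at $0$ and $-c^2<0$ at $-1$. It has one root in $(-1,0)$ and one below $-1$. Fix $n$ large and then $r$ large. By continuity, $\Phi$ has a simple real eigenvalue $\lambda<-1$ that strictly dominates all others in modulus. Since $\lambda\ne1$, it is also an eigenvalue on the space of vectors $\xi$. Let $v$ and $\ell$ be right and left eigenvectors there, with $\ell(v)=1$.

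To reach this mode from every $\xi$ we use irreducibility, as is customary for switched linear systems [12]. Let $S\neq\{0\}$ be a subspace that is invariant under all single deliveries. A nonzero element of $S$ is not an equilibrium, so some delivery $i\to j$ changes it. Hence $S$ contains the coordinate vector of $i\to j$. Delivering any $j\to k$ to that vector changes it by $c$ or $c-1$ times the coordinate vector of $j\to k$. It follows that $S$ is the whole space.

By compactness of the unit sphere, there is a finite set of schedules such that every $\xi$ satisfies $|\ell(W\xi)|\ge\kappa\|\xi\|$ for one of them, $W$. There is also a schedule $W'$ with $\omega(W'v)\ne0$. Then

$$\omega(W'\Phi^kW\xi)=\lambda^k\big[\ell(W\xi)\,\omega(W'v)+\epsilon_k\|\xi\|\big],$$

where $\epsilon_k\to0$ uniformly in $\xi$. Choose $k$ of order $\log K$, with the parity that makes this expression positive. ∎

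We fix this $n$ from now on.

**Lemma IV.2.** *Given a state, a port $q$ and $K\ge2$, there is a schedule of at most $C\log K$ rounds for the cell of $q$ at the end of which*

$$Z\ge\kappa\,(y_q+K\|\xi_q\|),$$

*whatever happens outside the cell. Here $y_q$ and $\xi_q$ refer to the given state. The cell follows this schedule with probability at least $K^{-\alpha}$, where $\alpha=\alpha(c,p)$.*

*Proof:* Erase all edges of the cell except those specified next. Run the schedule of Lemma IV.1, and then deliver $u_q$. By (7), $u_q\ge\rho y_q+K\|\xi_q\|$. Next, deliver the core edge of the cell toward the root, and then away from the root. By (2), both of its messages are now at least $c(1-c)u_q$. The probability bound holds because a cell has a bounded number of edges. ∎

Given the state, distinct cells follow their prescribed schedules independently.

## V. PROPAGATION IN THE CORE

The core has exponentially many ports. We first show that a signal reaches most of them with only subexponential attenuation. Put $A=\exp(D^{5/6})$. We say that a port $q$ is *reached* if, for some $t\le D^2$,

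$$y_q^t\ge Z_0/A\qquad\text{and}\qquad Z_s\ge Z_0/A\ \text{ for all }s\le t.$$

**Lemma V.1.** *From any state, at least $3N/4$ ports are reached with probability $1-o(1)$.*

*Proof:* By Markov's inequality, it suffices to show that each port is reached with probability $1-o(1)$. Take the path that begins with an edge attaining $Z_0$ and ends with the port. Number its edges $1,\dots,J$, where $J\le2D$. Let $\mu_i^+$ and $\mu_i^-$ be the messages on edge $i$ toward and away from the terminal, and put $z_i=\min(\mu_i^+,\mu_i^-)$. By (2), a delivery sets $\mu_i^\pm$ to at least

$$(1-c)\mu_i^\mp+c\mu_{i\mp1}^\pm.\tag{9}$$

This holds for every message except $\mu_J^-$, with the convention $\mu_0^+=0$.

Put $w=\lceil\log^2D\rceil$, $k=\lceil D^{1/2}\rceil$ and $d=\lceil D^{1/5}\rceil$. With probability at least $1-4D^3p^w=1-o(1)$, each directed edge of the path is delivered in every window of $w$ rounds up to time $D^2$. Fix such a schedule. We advance along the path by two kinds of steps.

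*Short steps.* Suppose $z_i\ge a$ at time $t$, where $i<J$. Throughout the next $2w$ rounds, $z_i\ge a'=(1-c)^{2w}a$. Hence $\mu_{i+1}^+\ge ca'$ throughout $[t+w,t+2w]$. If $i+1<J$, then also $\mu_{i+1}^-\ge(1-c)ca'$ at time $t+2w$. In $2w$ rounds, we can thus extend a lower bound on an interval of edges by one edge, or to $y_q=\mu_J^+$, losing a factor of at most $e^{Cw}$.

*Long steps.* Suppose that $3k<r$, that $r+d+k<J$, and that $z_i\ge a$ on $[r-2k,r]$ at time $t$. We claim that $z_i\ge a/k$ on $[r+d-2k,r+d]$ at time $t+k$.

Start a random walk at a directed edge of the latter interval, and run it backward in time from $t+k$ to $t$. If its current edge is erased in a round, it stays. Otherwise it moves to one of the two messages in (9), with probabilities $1-c$ and $c$. The walk stays on core edges of the path. By (9), the message at its starting point is at least the expected message at its endpoint.

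Assign to $\mu_i^\pm$ the position $i\mp c/(2-2c)$. The position is then a martingale with bounded increments. Each move has conditional variance at least $c$, and the walk makes at least $\lfloor k/w\rfloor$ moves. Its total displacement $X$ therefore has $\mathbb EX=0$ and $\mathbb EX^2\ge\kappa k/w$. Azuma's inequality gives $\mathbb EX^4\le Ck^2$. By Hölder's inequality,

$$\mathbb E\max(\pm X,0)=\tfrac12\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{2(\mathbb EX^4)^{1/2}}\ge\kappa k^{1/2}w^{-3/2}.$$

The change $I$ in the edge index satisfies $|I-X|\le C$ and $|I|\le k$. For large $D$ we get $\mathbb E\max(\pm I,0)\ge d+1$, so each of the events $I\ge d$ and $I\le-d$ has probability at least $1/k$. If the walk starts below index $r-k$, the first event puts its endpoint in $[r-2k,r]$. Otherwise the second event does. Since all these messages are nonnegative, the claim follows.

Take $3k$ short steps, stopping earlier if the port is reached. Then take long steps as long as they are permitted, and finish with short steps. This uses $O(k)$ short steps and at most $2D/d$ long steps, and takes $O(wk+Dk/d)\le D^2$ rounds. The logarithm of the total loss, including the loss within a step allowed by (5), is

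$$O\big(wk+(D/d)\log k\big)=o(D^{5/6}).$$

The port is therefore reached. ∎

We must also exclude the possibility that $Z$ lingers at one scale.

**Lemma V.2.** *Let $z>0$ and $B\ge2$. From any state, with probability at least $1-e^{-D}$, the process $Z$ lies outside $[z,Bz]$ at some time $t\le(BD)^C$.*

*Proof:* Scale so that $z=1$. It is enough to prove the claim with probability $(BD)^{-C}$, since we may then repeat the attempt and enlarge $C$.

Suppose first that some message on a core edge or port exceeds $C_0B$, where $C_0$ is a large constant. Then $Z$ exceeds $B$ within $O(1)$ rounds with probability at least $\kappa$. For a core message, erase it and deliver its reverse. For $u_q$, use the last two deliveries in the proof of Lemma IV.2. For $y_q$, use that lemma with $K=2$.

Now suppose that all these messages are at most $C_0B$. Number the edges by their height, from $0$ at the ports to $D-1$ at the root. Define a vector $\chi$ with value $U_k$ toward the root and $V_k$ away from the root at height $k$, where

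$$U_0=\frac{\rho D+1/2}{1-\rho},\qquad U_k=U_{k-1}+\frac{(1-c)(D-k)+1/2}{c},\qquad V_k=U_k+D-k.$$

Its entries lie between $1/2$ and $H:=\max\chi=O(D^2)$. We have $V_{k+1}\ge U_k$ and $V_{D-1}-U_{D-1}=1$, and substitution gives

$$U_0-\rho V_0=U_k-(1-c)V_k-cU_{k-1}=V_k-(1-c)U_k-cV_{k+1}=\tfrac12$$

whenever the indices are defined.

Suppose that $\mu\le a\chi$ on core edges and ports, that $a\ge1/H$, and that $\|\xi_q\|\le1/(4H)$ for all $q$. By (2) and (7), every delivered value on these edges is at most the corresponding entry of

$$a\big(\chi-\tfrac12\big)+\tfrac a4\le a\Big(1-\frac1{4H}\Big)\chi.$$

Thus $a$ can be reduced by this factor after each block of rounds in which every edge is delivered. Starting from $a=2C_0B$, we obtain $Z<1$ after $M=O(H\log(BH))$ blocks, unless some $\|\xi_q\|$ exceeds $1/(4H)$ first.

The graph has $O(2^D)$ edges. With probability at least $1/2$, every edge is therefore delivered in each of $M$ consecutive blocks of length $C(D+\log M)$. If some $\|\xi_q\|$ exceeds $1/(4H)$ during these blocks, apply Lemma IV.2 at the first such time, with $K=CBH$. With conditional probability at least $K^{-\alpha}$, this gives $Z>B$. ∎

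## VI. GROWTH UNDER RANDOM ERASURES

We now combine these estimates. Put $R=\exp(D^{9/10})$.

**Lemma VI.1.** *There is an $\varepsilon=\varepsilon(c,p)>0$ with the following property. From any state with $Z_0>0$, with probability $1-o(1)$, the process $Z$ exceeds $e^{\varepsilon D}Z_0$ within $2R$ rounds and before it falls below $e^{-D}Z_0$.*

*Proof:* Scale so that $Z_0=1$. Let $\nu$ be the first time at which at least $2^{D/2}$ ports satisfy $\|\xi_q\|\ge R^{-2}$. We first prove that, with probability $1-o(1)$,

$$\nu\le R\qquad\text{and}\qquad Z_t\ge e^{-D/2}\ \text{ for all }t\le\nu.\tag{10}$$

Suppose that $t\le R$ and $t<\nu$. At most $(R+1)2^{D/2}<N/8$ ports have had $\|\xi_q\|\ge R^{-2}$ by time $t$. By (8), all other ports satisfy

$$|y_q^s-y_q^0|\le\frac CR\le\frac1{4A}\qquad\text{for all }s\le t.\tag{11}$$

Let $\bar y$ be a median of the values $y_q^0$.

*Case 1: $\bar y<1/(2A)$.* By Lemma V.1, with probability $1-o(1)$, at least $N/4$ ports with $y_q^0\le\bar y$ are reached. Let $t\le D^2$ be the time by which all of these have been reached. Each of them violates (11), so $\nu\le t$. Also $Z\ge1/A$ up to time $t$. This proves (10).

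*Case 2: $\bar y\ge1/(2A)$.* By (11), at each time $t\le R$ with $t<\nu$, at least $N/4$ ports have $y_q^t\ge\bar y/2$. These ports lie in at least $N/8$ cells. Apply Lemma IV.2 with $K=2$ in each of these cells. The conditional probability that all of them fail is at most $e^{-\kappa N}$.

Take a union bound over $t$ and use (5). We obtain constants $t_0\ge1$ and $\kappa_0>0$ such that, with probability $1-o(1)$,

$$Z_t\ge\kappa_0\bar y\qquad\text{for }t_0\le t\le\min(\nu,R).\tag{12}$$

Together with (5), this gives the lower bound in (10), provided that $\nu\le R$.

Let $t_1$ be the first time $t\ge t_0$ at which $Z_t\notin[\kappa_0\bar y,3A\bar y]$. Since $(AD)^C=o(R)$, Lemma V.2 gives $t_1\le R/2$ with probability $1-o(1)$. Apply Lemma V.1 at the stopping time $t_1$. Suppose that its conclusion holds, that (12) holds, that $t_1\le R/2$, and that $\nu>R$. Then $Z_{t_1}>3A\bar y$. Hence at least $N/4$ ports with $y_q^0\le\bar y$ have $y_q\ge3\bar y$ at some time before $R$. This contradicts (11), and so (10) holds in this case too.

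At time $\nu$, at least $2^{D/2-1}$ cells contain a port with $\|\xi_q\|\ge R^{-2}$. Apply Lemma IV.2 in each of them with $K=e^{2\varepsilon D}$. Choose $\varepsilon$ so small that $K^\alpha\le2^{D/4}$, and that by (5) the process $Z$ loses a factor of at most $e^{D/2}$ during these schedules. With conditional probability at least $1-\exp(-2^{D/4-1})$, some cell follows its schedule. Within $O(D)$ rounds we then have $Z\ge\kappa KR^{-2}>e^{\varepsilon D}$. ∎

*Proof of Theorem III.1(c):* Divide time into epochs. An epoch that starts with $Z=z$ ends when $Z$ leaves $[e^{-D}z,e^{\varepsilon D}z]$, or after $\lceil2R\rceil$ rounds if that comes first. By (5), $Z\ge(1-c)e^{-D}z$ throughout the epoch.

By Lemma VI.1, the increments of $\log Z$ over epochs stochastically dominate independent variables that equal $\varepsilon D$ with probability $1-o(1)$ and $-D+\log(1-c)$ otherwise. Fix $D$ so large that their mean exceeds $1$. Since epochs have bounded length, the law of large numbers gives $\liminf_t t^{-1}\log Z_t>0$ almost surely.

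Adding self-potentials changes each update by at most $2\|\phi\|$, and $T$ is $2$-Lipschitz. At the start of each epoch, launch an unperturbed copy from the current state with the same erasures, and let the copy determine the end of the epoch. During the epoch, the two processes differ by at most a constant that depends on $c$, $D$ and $\phi$.

As long as epochs start above a sufficiently large threshold, the perturbed $Z$ is therefore at least half that of the copy. The comparison walk loses at most $\log2$ per step and still has positive drift. The probability that it stays above the threshold forever tends to one as $Z_0\to\infty$.

Finally, let $c\le1/3$, and let the edge $ij$ attain $Z$. Consider the assignment in which $i$ and $j$ select each other, all other core nodes point toward this edge, and all spider nodes equal one. It incurs no penalty. Changing $x_i$ keeps $\psi_{ij}=0$ and lowers $b_{ij}$ by at least $(1-c)Z-2\|\phi\|$. By (1), $LB\le-c(1-c)Z+\text{const}$. ∎

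## VII. REAL-VALUED POTENTIALS

We now take $L=1$, with the same $n$ and $D$. Every run then remains in a compact set of states.

Choose any core node as a center. Let it select any neighbor, let all other core nodes point toward it, and set all spider nodes to one. If the center selects a terminal, that spider may instead be set to zero. These assignments show that $\min f=0$, and that *every pair with $\psi_{ij}(x_i,x_j)=0$ extends to a minimizer of $f$*.

**Lemma VII.1.** *The only fixed point is $\mu=0$. If $c\le1/3$, then any run that delivers every edge infinitely often and satisfies $LB\to0$ converges to $\mu=0$.*

*Proof:* Suppose that, in the state $\mu$, every minimizer of $f$ minimizes every $b_{ij}$, and also every $b_i$ with $s_i\ne1$. We claim that $T(\mu)=0$.

The function $h_{ij}+h_{ji}$ is constant on the pairs with $\psi_{ij}=0$. On a core edge or port, this forces both summands to be constant, so $\delta_{ij}=\delta_{ji}=0$. On a spider edge, it gives $\delta_{ij}=-\delta_{ji}$. At a spider node, either $s_i=1$ or $b_i$ is constant, and so

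$$c\sum_{j\in\partial i}\delta_{ij}=(1-s_i)\beta_i=0.$$

Thus $\delta$ is a circulation on a tree and must vanish. This proves the claim.

Clearly $T(0)=0$. At any fixed point, (1) reads $f=cF+(1-c)\sum_ib_i$. By Lemma II.1(b), the minimizers of $F$ minimize all beliefs, so they are exactly the minimizers of $f$. The claim gives $\mu=T(\mu)=0$.

If $c\le1/3$ and $LB(\mu)=0$, the hypothesis of the claim follows directly from (1). By compactness, $LB(\mu^t)\to0$ implies $T(\mu^t)\to0$. Since every edge is delivered infinitely often, $\mu^t\to0$. ∎

**Lemma VII.2.** *If $c\le1/3$ and there are no erasures, then $\mu^t\to0$ from every state.*

*Proof:* We combine the 2-cover observation of [1] with the shrinking-minimizers argument of [3]. Since a tree is bipartite, a synchronous run consists of two interleaved runs. Each of these alternately updates all messages into one side and all messages into the other. By Lemma II.1(a), $LB$ is nondecreasing along each run. By Lemma VII.1, it suffices to show that its limit is zero.

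Restart such a run from a limit point of its states after full sweeps. By continuity, $LB$ is constant and equal to this limit along the restarted run. Consider an update into node $i$, and put $g_j=\min_{x_j}b_{ij}$. The new beliefs are

$$b_i'=(1-s_i)b_i+c\sum_{j\in\partial i}g_j,\qquad b_{ij}'=b_{ij}-g_j+b_i'.$$

Because $LB$ does not increase, every minimizer of $b_i'$ minimizes every $g_j$. Hence $\arg\min b_{ij}'\subseteq\arg\min b_{ij}$, and the projection of $\arg\min b_{ij}'$ onto $x_i$ is $\arg\min b_i'$.

These finite sets eventually stop shrinking. After one more sweep, each $\arg\min b_{ij}$ projects onto both $\arg\min b_i$ and $\arg\min b_j$. On a tree, we can then build an assignment that minimizes all beliefs. By (1), $LB=\min f=0$. ∎

*Proof of Theorem III.1(a) and (b):* At every time, $Z>0$. Starting from any given time, compare the run with the run for $L=\infty$ that has the same state and the same erasures. They agree as long as $\|\mu\|\le1/2$, since no clipping at $\pm1/c$ then occurs. By part (c), the second run is almost surely unbounded. Hence, almost surely,

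$$\|\mu^t\|>1/2\quad\text{infinitely often}.\tag{13}$$

By Lemma VII.1 and compactness, $\|T(\mu^t)-\mu^t\|\ge r_0$ at all such times, for a constant $r_0>0$. With probability bounded away from zero, the next round delivers only an edge $i\to j$ that attains this norm. That delivery changes a difference between two values of $b_j$ by at least $cr_0$. By the conditional Borel–Cantelli lemma, this happens infinitely often. So the node beliefs do not converge, and neither do the messages. This proves (a).

Now let $c\le1/3$. The statement without erasures follows from Lemma VII.2 and $LB(0)=0$. Fix $\gamma>0$. By that lemma and compactness, there is a length such that any erasure-free stretch of that length contains a state with $LB>-\gamma$. Such stretches occur infinitely often, so $\limsup_t LB=0$ almost surely. If also $\liminf_t LB=0$, then Lemma VII.1 would contradict (13). ∎

The real-valued example has many minimizers. With hard constraints, Theorem III.1(c) shows that the failure survives arbitrary self-potentials, including those that make the minimizer unique. We do not know whether it can occur for generic real-valued potentials.

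## VIII. BINARY VARIABLES

We finish by checking that the third state is needed when $c\le1/3$. The proof uses the standard supermartingale method for random coordinate updates [7], which was applied to lossy networks in [8], [9].

**Theorem VIII.1.** *Consider a model on any finite graph with binary variables, real-valued potentials and $s_i<2$ for all $i$. For every $p\in(0,1)$, the messages converge to a fixed point almost surely.*

*Proof:* Write $\mu_{ij}=m_{ij}(0)-m_{ij}(1)$ and $\beta_i=b_i(0)-b_i(1)$. Then $T(\mu)_{ij}$ is a bounded, $1$-Lipschitz function of $\beta_i-\mu_{ji}$. By Brouwer's theorem there is a fixed point $\mu^*$. In the norm $|\mu|_c^2=\sum c_{ij}\mu_{ij}^2$, expanding the squares gives

$$|T(\mu)-\mu^*|_c^2\le|\mu-\mu^*|_c^2-\sum_i(2-s_i)(\beta_i-\beta_i^*)^2.$$

Each coordinate is updated with probability $1-p$. Hence $|\mu^t-\mu^*|_c^2$ is a nonnegative supermartingale, and $\sum_t\mathbb E\|\beta^t-\beta^*\|^2<\infty$. The same series with $\beta^{t+1}-\beta^t$ is then finite.

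With a fixed positive probability, a round delivers only $i\to j$, which changes $\beta_j$ by $c_{ij}(T(\mu^t)-\mu^t)_{ij}$. Therefore $\sum_t\mathbb E\|T(\mu^t)-\mu^t\|^2<\infty$, and almost surely every limit point of the bounded sequence $\mu^t$ is a fixed point.

Almost surely, $|\mu^t-\mu^*|_c$ converges for a countable dense set of fixed points $\mu^*$, and hence for all of them. Taking $\mu^*$ to be a limit point completes the proof. ∎
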